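\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Tempered Bernoulli distributions and a high-temperature\\ Lee--Yang theorem for repulsive interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multivariate Bernoulli distributions proportional to $e^{-\beta H(x)}\prod_j\theta_j^{x_j}$ generalize the Conway--Maxwell family and can be fitted to any marginal means in $(0,1)$.
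When $H$ is a pair interaction with positive couplings, we prove the strongly Rayleigh property under an explicit smallness condition whose constant does not depend on the dimension.
In particular, for $\alpha>D$, the lattice gas with repulsion $\|x-y\|^{-\alpha}$ on any finite subset of $\ZZ^D$ is strongly Rayleigh above a temperature that is independent of the subset.
In that range, it is negatively associated in every external field and all its Lee--Yang zeros are real and negative.
We also find all real-valued $H$ that give strongly Rayleigh distributions for every small $\beta>0$, and all those that do so for every $\beta>0$.
The latter are the ultrametric pair interactions.
\end{abstract}

\section{Introduction}

This paper is concerned with a standard way of making Bernoulli variables dependent: a fixed weight $e^{-H}$ on $\{0,1\}^d$ is raised to a power $\beta\ge0$, and external fields restore the marginal means.
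We call the result a tempered family, and we ask when its members satisfy the strongly Rayleigh (SR) property of \cite{borcea2009negative}.

The question comes from the Conway--Maxwell multivariate Bernoulli (CMMB) distribution, which is the tempered family of one exchangeable weight, with $\beta=\nu-1$; see \cite{kadane2016}.
\cite{cossette2026} prove that it is SR for positive integers $\nu$, and \cite{kabluchko2026} obtain the real zeros needed to extend this to every real $\nu\ge2$.
\cite{cossette2026} also observe that, for $d=4$, the property is lost immediately after the independent case $\nu=1$, and they propose to look for non-exchangeable SR families.
One would therefore like to know which weights lead from independence into the SR class, and how long they stay there when $d$ is large.

We first show that $H$ must be a repulsive pair interaction $\sum_{i<j}J_{ij}x_ix_j$, up to affine terms.
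These are the antiferromagnetic Ising models.
For small couplings, a second necessary condition is a bound on each of the ratios $\beta J_{ij}J_{jk}/J_{ik}$.
Our main result, Theorem~\ref{thm:main}, goes in the opposite direction:
\emph{if the couplings $\beta J_{ij}$ are positive and at most $1/50$, and two sums of these ratios are at most $1/50$, then the distribution is SR, whatever the dimension and the external fields.}
No symmetry or algebraic structure is required.
The theorem covers the couplings $e^{-\mu\|x-y\|}\|x-y\|^{-\alpha}$ on $\ZZ^D$, with $\mu\ge0$ and $\alpha>D$, for a range of $\beta$ that does not shrink with the volume.
Theorem~\ref{thm:class} then characterizes the tempered families that are SR for all small $\beta$, and those that are SR for all $\beta$.

For attractive pair interactions, \cite{lee1952} place the zeros of the partition function on a circle.
\cite{ruelle2010} proves that no other spin-flip symmetric interaction has the Lee--Yang property at high temperature, and his result is the model for our Theorem~\ref{thm:class}.
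For repulsive interactions, zeros on the negative axis are known in systems with a special structure.
Examples are monomer--dimer systems (\cite{heilmann1972}), hard-core gases on claw-free graphs (\cite{chudnovsky2007}), nearest-neighbour chains and determinantal models; see \cite{lebowitz2012} and \cite{lebowitz2016} for related results.
The closest antecedent of our main theorem is the relation, due to \cite{heilmann1972}, between high-temperature Ising models and matching polynomials.
When the matching polynomial has simple zeros, it yields negative zeros by perturbation, but at a temperature that depends on the size of the system.
We are not aware of an earlier criterion for general pair interactions that is uniform in the size.
Our proof adds one site at a time and establishes interlacing, as Heilmann and Lieb do.
The new ingredient is a pair of estimates, on the slope and on the spacing of the sheets of the real zero set, which sustain each other through the induction.

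Section~\ref{sec:prelim} defines the tempered families and collects the facts that we use about stable polynomials.
Section~\ref{sec:main} contains the results and their proofs.
Section~\ref{sec:further} discusses infinite systems and two open questions.

\section{Definitions and preliminaries}\label{sec:prelim}

\subsection{Tempered multivariate Bernoulli distributions}

Let $V=\{1,\dots,d\}$, with $d\ge2$, and identify $x\in\{0,1\}^d$ with a subset of $V$.
We write $z^S=\prod_{j\in S}z_j$.
Inequalities between vectors and absolute values of vectors are understood componentwise.

\begin{definition}
The tempered family of $H\colon\{0,1\}^d\to\RR$ consists of the probability mass functions (pmfs)
\begin{equation*}
f_{\beta,\theta}(S)=\frac{e^{-\beta H(S)}\theta^S}{\sum_{S'\subseteq V}e^{-\beta H(S')}\theta^{S'}},
\qquad \beta\ge0,\quad \theta\in(0,\infty)^d .
\end{equation*}
\end{definition}

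The value $\beta=0$ gives independence.
The distribution $\text{CMMB}_d(r,\nu)$, for $\nu\ge1$, corresponds to $H(S)=-\log\binom{d}{|S|}$, $\beta=\nu-1$ and $\theta_j=r/(1-r)$.

Let $\BBB_d(\pp)$ be the Fr\'echet class with marginal means $\pp\in(0,1)^d$.
For each $\beta$, exactly one $\theta$ gives $f_{\beta,\theta}\in\BBB_d(\pp)$.
Indeed, the condition says that $y=\log\theta$ is a critical point of the function
$\log\sum_x e^{-\beta H(x)+y\cdot(x-\pp)}$, which is coercive and has a positive definite Hessian.
The solution is smooth in $\beta$ by the implicit function theorem.

Every $H$ has a unique expansion $H(x)=\sum_{A\subseteq V}h_Ax^A$.
We call $H$ a \emph{pair interaction} if $h_A=0$ whenever $|A|\ge3$.
Its couplings are $J_{ij}=J_{ji}=h_{\{i,j\}}$ for $i\ne j$, and we put $J_{ii}=0$.
For a coupling matrix $J$ and $W\subseteq V$, let
\begin{equation*}
Z^J_W(z)=\sum_{S\subseteq W}\exp\Big(-\sum_{i,j\in S,\ i<j}J_{ij}\Big)z^S .
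\end{equation*}
For a pair interaction, the probability generating function (pgf) of $f_{\beta,\theta}$ equals $Z_V^{\beta J}$, up to a positive factor and a positive rescaling of each variable.
The Lee--Yang zeros are the zeros of $t\mapsto Z_V^{\beta J}(t\theta_1,\dots,t\theta_d)$.

\subsection{The strongly Rayleigh property and the supermodular order}

Let $\HHH=\{z\in\mathbb{C}:\Im z>0\}$.

\begin{definition}
A polynomial in $n$ variables is stable if it has no zero in $\HHH^n$.
A pmf on $\{0,1\}^d$ is SR if its pgf is stable.
\end{definition}

Products, positive rescalings and identifications of variables preserve stability.
So do real specializations and coefficientwise limits in bounded degree, unless the result is the zero polynomial; see Lemma~2.4 of \cite{wagner2011}.
In particular, whether $f_{\beta,\theta}$ is SR does not depend on $\theta$.
By Theorem~5.6 of \cite{branden2007}, a stable multi-affine polynomial $Z$ with real coefficients satisfies
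\begin{equation}\label{eq:rayleigh}
\partial_jZ(x)\,\partial_kZ(x)\ge Z(x)\,\partial_j\partial_kZ(x),\qquad x\in\RR^n,\quad j\ne k .
\end{equation}

A random vector is negatively associated (NA) if increasing functions of disjoint sets of its components have non-positive covariance; see \cite{pemantle2000} for background.
Every SR vector is NA, by Theorem~4.9 of \cite{borcea2009negative}.
A function $\psi$ on $\{0,1\}^d$ is supermodular if its mixed differences $\Delta_j\Delta_k\psi$, $j\ne k$, are non-negative.
We write $\II\preceq_{sm}\II'$ if $\E[\psi(\II)]\le\E[\psi(\II')]$ for all such $\psi$.
An NA vector is smaller in this order than the independent vector with the same marginals (\cite{christofides2004}).

\section{The tempered families and the SR property}\label{sec:main}

We begin with the obstructions, since they suggest the form of a sufficient condition.

\begin{proposition}\label{prop:nec}
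\begin{enumerate}
\item[(a)] If $f_{\beta,\theta}$ is SR along a sequence of positive values $\beta\to0$, then $H$ is a pair interaction.
\item[(b)] If $Z_V^J$ is stable, then $J\ge0$ and, for all distinct $i,j,k$,
\begin{equation}\label{eq:triangle}
\tanh(J_{ik}/4)\ge\tanh(J_{ij}/4)\tanh(J_{jk}/4).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $|A|=m\ge3$.
In $\sum_Se^{-\beta H(S)}z^S$, set the variables outside $A$ to zero and identify the others.
It follows that, along the sequence, the polynomial
\begin{equation*}
q_\beta(t)=\sum_{S\subseteq A}(-1)^{m-|S|}e^{-\beta H(S)}(1+t)^{|S|}
\end{equation*}
has only real zeros.
Its coefficients differ from those of $t^m$ by $O(\beta)$.
The sum of the squares of its zeros is therefore $O(\beta)$, and their product is $O(\beta^{m/2})$.
By M\"obius inversion, $q_\beta(0)=-\beta h_A+O(\beta^2)$.
Hence $h_A=0$.

(b) At $x=0$, inequality \eqref{eq:rayleigh} gives $J\ge0$.
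Put $a=e^{-J_{ij}/2}$, $b=e^{-J_{jk}/2}$ and $c=e^{-J_{ik}/2}$.
Apply \eqref{eq:rayleigh} to the pair $i,k$, with $x_j=y$ and all other coordinates zero:
\begin{equation*}
(1+a^2y)(1+b^2y)\ge c^2(1+y)(1+a^2b^2y).
\end{equation*}
The choice $y=1/(ab)$ gives
\begin{equation}\label{eq:triangle2}
c\le\frac{a+b}{1+ab},
\end{equation}
which is equivalent to \eqref{eq:triangle}.
\end{proof}

\begin{example}
For the CMMB family and $|A|=3$, we have $h_A=-\log\frac{4d(d-2)}{3(d-1)^2}$, which vanishes only for $d=3$.
Thus, for every $d\ge4$, the SR property fails on some interval $1<\nu<1+\varepsilon_d$.
The counterexample of \cite{cossette2026} for $d=4$ is explained by this three-body term.
\end{example}

For positive couplings and distinct $i,j,k$, define the triangle ratio
\begin{equation*}
T_{ijk}=\frac{J_{ij}J_{jk}}{J_{ik}} .
\end{equation*}
When the couplings are small, \eqref{eq:triangle} says that $T_{ijk}\le4+o(1)$.
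The next example shows that no bound on the individual ratios is sufficient in all dimensions.

\begin{example}
Fix a large $C$ and an integer $n>4C$, and let $d=n+2$.
Put $J_{1l}=J_{2l}=\varepsilon$ for $l\ge3$, and let all other couplings be $C\varepsilon^2$.
Each triangle ratio equals $1/C$ or $C\varepsilon^2$.
Let $L(t)=\log Z^J_{\{3,\dots,d\}}(e^{-t},\dots,e^{-t})$.
For the pair $1,2$ and $x=(0,0,1,\dots,1)$, inequality \eqref{eq:rayleigh} reads
$C\varepsilon^2\ge L(0)-2L(\varepsilon)+L(2\varepsilon)$.
The right-hand side is $(n/4+o(1))\varepsilon^2$ as $\varepsilon\to0$, so $Z_V^J$ is not stable for small $\varepsilon$.
\end{example}

We therefore sum the ratios, once over the middle index and once over an end index:
\begin{equation}\label{eq:gamma}
\gamma_1(J)=\max_{i\ne k}\sum_{j\ne i,k}T_{ijk},
\qquad
\gamma_2(J)=\max_j\sum_{i\ne j}\ \max_{\substack{k\ne i,j\\ J_{jk}\le J_{ji}}}T_{ijk}.
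\end{equation}
Empty sums and maxima are zero.
We set
\begin{equation*}
\gamma(J)=\max\Big\{\max_{i,j}J_{ij},\ \gamma_1(J),\ \gamma_2(J)\Big\},
\end{equation*}
so that $\gamma(\beta J)=\beta\gamma(J)$.
Our aim is to show that $\gamma(J)\le1/50$ implies stability.
This requires four lemmas.
The first one counts the sheets of the real zero set.

Let $Z$ be a stable multi-affine polynomial in $n\ge1$ variables, with all $2^n$ coefficients positive.
For $x\in\RR^n$ and $c\in(0,\infty)^n$, the polynomial $t\mapsto Z(x+tc)$ has degree $n$ and only real zeros.
If $Z(x)\ne0$, let $N(x)$ be the number of its negative zeros, counted with multiplicity.
The zeros depend continuously on $(x,c)$.
Hence $N(x)$ does not depend on $c$, and $N$ is locally constant on $\{Z\ne0\}$.

We parametrize the open orthant with signs $\sigma\in\{-1,1\}^n$ by
\begin{equation}\label{eq:coord}
z_l=\sigma_le^{\sigma_lu_l},\qquad u\in\RR^n .
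\end{equation}
For either sign, $dz_l/du_l=|z_l|>0$, and the strip $0\le\Im u_l\le\pi$ is mapped into $\overline{\HHH}$.
We write $F(u)$ and $N(u)$ for $Z$ and $N$ in these coordinates, leaving $\sigma$ implicit.
Zeros of $F$ always mean real zeros.

We call $Z$ \emph{regular} if, for every $\sigma$, all first partial derivatives of $F$ are non-zero at every zero of $F$.
By \eqref{eq:rayleigh}, they then have a common sign at each zero, so the vector
\begin{equation*}
g(u)=\big(|\partial_1F(u)|,\dots,|\partial_nF(u)|\big)
\end{equation*}
equals $\pm\nabla F(u)$ there.
Given $\sigma$, we say that a non-zero vector $w\in\RR^n$ is \emph{upward} if $w\cdot g(u)>0$ at every zero $u$ of $F$.
Every non-zero $w\ge0$ is upward.

\begin{lemma}\label{lem:index}
Let $Z$ be as above and regular, and fix $\sigma$.
\begin{enumerate}
\item[(a)] If $u\le u'$ and $F(u)F(u')\ne0$, then $N(u)\le N(u')$.
\item[(b)] If $w$ is upward, the zeros of $t\mapsto F(u+tw)$ are simple, and $N(u+tw)$ increases by one at each of them.
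\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x\le x'$ be the corresponding points in the original coordinates.
Since $N$ is locally constant, we may assume that $c=x'-x$ has positive entries.
Then $N(x)$ and $N(x')$ count the zeros of $Z(x+tc)$ in $t<0$ and in $t<1$, respectively.

(b) At a zero $u_0$ on the line, the derivative in $t$ is $\pm w\cdot g(u_0)\ne0$.
Near $u_0$, the zero set is a smooth hypersurface, and $N$ is constant on each of its two sides.
Let $x_0$ correspond to $u_0$.
In the coordinates \eqref{eq:coord}, the line $x_0+t(1,\dots,1)$ has a positive tangent vector, so it crosses the hypersurface transversally and in the same direction as $w$.
Along this line, $Z$ has a simple zero at $t=0$, and $N$ increases by one by its definition.
\end{proof}

The second lemma is a form of the classical Poisson representation for the argument of a Pick function.

\begin{lemma}\label{lem:strip}
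Let $\phi$ be meromorphic in $\mathbb{C}$ and real on $\RR$, and suppose that $\Im\phi\ge0$ in the strip $0<\Im t<50\pi$, away from the poles.
Then $\phi$ is non-decreasing on every real interval without poles.
Moreover, let $t\in\RR$ be neither a zero nor a pole, and let $E\subseteq[t-10,t+10]$ be an open set on which $\phi$ is finite and has the sign opposite to that of $\phi(t)$.
Then
\begin{equation*}
\frac{\phi'(t)}{|\phi(t)|}\ge\frac9{10}\int_E\frac{dx}{(x-t)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
The first claim follows from $\phi'(t)=\lim_{y\downarrow0}\Im\phi(t+\iu y)/y$.
For the second, we may assume that $\phi$ is not constant.
By the open mapping theorem, it maps the strip into $\HHH$.
Let $\omega=\arg\phi$ if $\phi(t)>0$, and $\omega=\pi-\arg\phi$ otherwise.
This function is harmonic in the strip, takes values in $(0,\pi)$, and has boundary value $\pi$ on $E$.
The Poisson formula for a strip of height $h=50\pi$ gives
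\begin{equation*}
\omega(t+\iu y)\ge\frac{\pi}{2h}\int_E\frac{\sin(\pi y/h)}{\cosh(\pi(x-t)/h)-\cos(\pi y/h)}\,dx .
\end{equation*}
Dividing by $y$ and letting $y\downarrow0$, we get
\begin{equation*}
\frac{\phi'(t)}{|\phi(t)|}\ge\int_E\frac{dx}{100^2\sinh^2((x-t)/100)} .
\end{equation*}
Finally, $\sinh^2v\le\frac{10}9v^2$ for $|v|\le1/10$.
\end{proof}

For the next two lemmas, fix $J$ with positive off-diagonal entries and $\gamma(J)\le1/50$.
We write $Z_W=Z_W^J$, and $F_W$ for this polynomial in the coordinates \eqref{eq:coord}.
For $U\subset V$, $k\in V\setminus U$ and $\sigma\in\{-1,1\}^U$, define two vectors of $\RR^U$ by
\begin{equation*}
J_k=(J_{kl})_{l\in U},\qquad \tJ_k=(-\sigma_lJ_{kl})_{l\in U}.
\end{equation*}
The set $U$ will be clear from the context.
If $Q_k$ denotes the diagonal matrix with entries $e^{-J_{kl}}$, $l\in U$, then
\begin{equation}\label{eq:rec}
Z_{U\cup\{k\}}(z,z_k)=Z_U(z)+z_kZ_U(Q_kz)=F_U(u)+z_kF_U(u+\tJ_k).
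\end{equation}
Adding the site $k$ thus leads us to compare the zero set of $F_U$ with its translate by $\tJ_k$.
We need the translation to move all sheets in the same direction, although $\tJ_k$ may have entries of both signs.
We also need it to move each sheet by less than the distance to the next one.
The following definition states both requirements with a margin.

\begin{definition}\label{def:good}
A non-empty set $W\subseteq V$ is good if the following conditions hold, the last two for every $i\in V\setminus W$ and every $\sigma\in\{-1,1\}^W$.
\begin{enumerate}
\item[(I)] $Z_W$ is stable and regular.
\item[(II)] $\tJ_i\cdot g(u)\ge\frac12J_i\cdot g(u)$ at every zero $u$ of $F_W$.
\item[(III)] For every $u\in\RR^W$, distinct zeros of $t\mapsto F_W(u+tJ_i)$ differ by at least $3$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:segment}
Let $U$ be good, let $k\in V\setminus U$, and fix $\sigma$.
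If $|w-\tJ_k|<J_k/2$ in every coordinate, then $w$ is upward for $F_U$, and every closed segment $[u,u+w]$ contains at most one zero of $F_U$.
\end{lemma}

\begin{proof}
The vector $w$ is non-zero, and (II) gives $w\cdot g>\tJ_k\cdot g-\frac12J_k\cdot g\ge0$ at every zero.
So $w$ is upward.
Suppose that the segment contains two zeros.
Choose $\varepsilon\in(0,1/6)$ such that neither $v=u-\varepsilon w$ nor $v'=u+(1+\varepsilon)w$ is a zero.
Lemma~\ref{lem:index}(b) gives $N(v')\ge N(v)+2$.
Now choose $\tau\in(2,3)$ with $F_U(v+\tau J_k)\ne0$.
Since $w\le\frac32J_k$, we have $v'\le v+\tau J_k$.
Lemma~\ref{lem:index} and (III) give $N(v')\le N(v+\tau J_k)\le N(v)+1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:good}
Every non-empty set $W\subseteq V$ is good.
\end{lemma}

\begin{proof}
We use induction on $|W|$.
If $|W|=1$, then $Z_W=1+z$.
Its only zero is simple and lies in the orthant $\sigma=-1$, where $\tJ_i=J_i$.
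Hence $W$ is good.
Now let $|W|\ge2$, and assume that its non-empty proper subsets are good.

\medskip\noindent\emph{Step 1: proof of (I).}
Take any $k\in W$, put $U=W\setminus\{k\}$ and $n=|U|$, and let $N$ be the counting function of $Z_U$.
By Lemma~\ref{lem:segment} with $w=\tJ_k$, and by Lemma~\ref{lem:index}(b),
\begin{equation}\label{eq:shift}
N(Q_kx)-N(x)\in\{0,1\}
\end{equation}
whenever $x\in\RR^U$ has non-zero coordinates and $Z_U(x)Z_U(Q_kx)\ne0$.

Fix any $x\in\RR^U$ and $c\in(0,\infty)^U$.
Let $\xi_1\le\dots\le\xi_n$ be the zeros of $Z_U(x+tc)$, and let $\eta_1\le\dots\le\eta_n$ be those of $Z_U(Q_kx+tQ_kc)$.
For all but finitely many real $t$, \eqref{eq:shift} applies at $x+tc$ and gives
$\#\{j:\eta_j<t\}-\#\{j:\xi_j<t\}\in\{0,1\}$.
Therefore
\begin{equation*}
\eta_1\le\xi_1\le\eta_2\le\dots\le\eta_n\le\xi_n .
\end{equation*}
At $z=x+\iu c$, the quotient $Z_U(z)/Z_U(Q_kz)$ is a positive multiple of $\prod_j(\iu-\xi_j)/(\iu-\eta_j)$.
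Its argument is the total angle under which the non-overlapping intervals $[\eta_j,\xi_j]$ are seen from $\iu$, and this angle lies in $[0,\pi)$.
The quotient thus has non-negative imaginary part on $\HHH^U$.
Since $Z_U(Q_kz)\ne0$ there, \eqref{eq:rec} shows that $Z_W$ is stable.
By continuity, we also have
\begin{equation}\label{eq:pick}
\Im\Big(Z_U(z)\overline{Z_U(Q_kz)}\Big)\ge0,\qquad z\in\overline{\HHH}^{\,U}.
\end{equation}
If $F_W$ and $\partial_kF_W$ vanished at the same point, \eqref{eq:rec} would give $F_U(u)=F_U(u+\tJ_k)=0$, contrary to Lemma~\ref{lem:segment}.
As $k$ was arbitrary, $Z_W$ is regular.

The remaining steps use the following functions.
For $k\in W$, $U=W\setminus\{k\}$, $u\in\RR^U$ and a non-zero $\lambda\in[0,1/50]^U$, let
\begin{equation}\label{eq:phi}
a(t)=F_U(u+t\lambda),\qquad b(t)=F_U(u+\tJ_k+t\lambda),\qquad \phi=a/b .
\end{equation}
The entire functions $a$ and $b$ have simple real zeros, by Lemma~\ref{lem:index}(b), and no common real zero, by Lemma~\ref{lem:segment}.
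By \eqref{eq:coord} and \eqref{eq:pick}, $\phi$ satisfies the hypotheses of Lemma~\ref{lem:strip}.

\medskip\noindent\emph{Step 2: proof of (II).}
Fix a zero of $F_W$, with vector $g$, and an index $k\in W$ with $\sigma_k=1$.
Write the zero as $(u,u_k)$, and take $\lambda=J_k$ in \eqref{eq:phi}.
Then $\phi(0)=-z_k<0$.

We claim that $\phi(t)>0$ whenever $b(t)\ne0$ and $a$ has no zero in $[t,t+1]$.
Put $v=u+tJ_k$.
Since $\tJ_k$ is upward for $F_U$ and $\tJ_k\le J_k$, Lemma~\ref{lem:index} gives
\begin{equation*}
N(v)\le N(v+\tJ_k)\le N(v+J_k)=N(v).
\end{equation*}
Hence $F_U$ has no zero on $[v,v+\tJ_k]$, which proves the claim.

Since $\phi(0)<0$, the function $a$ has a zero in $[0,1]$.
By (III) for $U$, it has no other zero in $(-2,3)$.
The claim then shows that $\phi>0$ on $\{1<|t|<2\}$, except possibly at finitely many points.
The integral of $t^{-2}$ over this set is $1$, so Lemma~\ref{lem:strip} gives $\phi'(0)\ge\frac9{10}z_k$.

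Now $F_W(u+tJ_k,u_k)=b(t)(\phi(t)+z_k)$.
Differentiating at the zero, in $t$ and in $u_k$, we find
$\sum_{l\in U}J_{kl}g_l=|b(0)|\phi'(0)$ and $g_k=|b(0)|z_k$.
We have proved that
\begin{equation*}
g_k\le\frac{10}9\sum_{l\in W\setminus\{k\}}J_{kl}g_l\qquad\text{whenever }\sigma_k=1 .
\end{equation*}
For $i\in V\setminus W$, it follows that
\begin{equation*}
J_i\cdot g-\tJ_i\cdot g
=2\sum_{k:\,\sigma_k=1}J_{ik}g_k
\le\frac{20}9\sum_{l\in W}g_l\sum_{k\in W\setminus\{l\}}J_{ik}J_{kl}
\le\frac{20}9\gamma_1(J)\,J_i\cdot g .
\end{equation*}
Since $\frac{20}9\cdot\frac1{50}<\frac12$, condition (II) holds.

\medskip\noindent\emph{Step 3: proof of (III).}
Fix $i\in V\setminus W$ and $\sigma$.
Now put $n=|W|$, and relabel the sites so that $W=\{1,\dots,n\}$ and $J_{i1}\le\dots\le J_{in}$.
We introduce the coordinates of $J_i$ one at a time, starting with the smallest.
For $1\le m\le n$, let
\begin{equation*}
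\lambda^{(m)}=(J_{i1},\dots,J_{im},0,\dots,0)\in\RR^W .
\end{equation*}
Let $s_m$ be the largest number in $[0,10]$ such that, for every $v\in\RR^W$, distinct zeros of $t\mapsto F_W(v+t\lambda^{(m)})$ differ by at least $s_m$.
Since $Z_W$ is regular and affine in $z_1$, there is at most one zero when $m=1$, and so $s_1=10$.
We prove successively, for $m=2,\dots,n$, that $s_m>0$ and
\begin{equation}\label{eq:gap}
\frac1{s_m^2}\le\frac1{s_{m-1}^2}+\frac{40}9J_{im}K_m,
\qquad\text{where } K_m=\max_{l<m}\frac{J_{il}}{J_{ml}} .
\end{equation}

Consider two zeros on a line with direction $\lambda^{(m)}$, located at $t=0$ and $t=s>0$.
It suffices to bound $1/s^2$ by the right-hand side of \eqref{eq:gap}, so we may assume that $s<s_{m-1}$.
Write the first zero as $(u,u_m)$, with $u\in\RR^U$ and $U=W\setminus\{m\}$.
In \eqref{eq:phi}, take $k=m$ and let $\lambda$ be the restriction of $\lambda^{(m-1)}$ to $U$.
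Note that $\lambda\le K_mJ_m$.
Along the line, $F_W$ equals $a(t)+z_m(t)b(t)$, where $z_m(t)=\sigma_m\exp(\sigma_m(u_m+tJ_{im}))$.
Hence $\phi(0)=-z_m(0)$ and $\phi(s)=-z_m(s)$.
These two values have the same sign, and
\begin{equation}\label{eq:return}
\phi(s)<\phi(0),\qquad \Big|\log\frac{\phi(0)}{\phi(s)}\Big|=sJ_{im}.
\end{equation}

As $\phi$ is non-decreasing between its poles, it has a pole in $(0,s)$.
The pole is simple, so $\phi$ changes sign there.
Let $E\subset(0,s)$ be a maximal open interval on which $\phi$ is finite and has the sign opposite to that of $\phi(0)$.
By monotonicity, one endpoint of $E$ is a zero $t_a$ of $a$ and the other is a zero $t_b$ of $b$.
Thus $F_U$ vanishes at two points whose difference is $\tJ_m+(t_b-t_a)\lambda$.
Since $\lambda\le K_mJ_m$, Lemma~\ref{lem:segment} forces
\begin{equation}\label{eq:window}
|E|=|t_b-t_a|\ge\frac1{2K_m}.
\end{equation}

Next, $\phi(t)\ne\phi(0)$ for $s\le t<s_{m-1}$.
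Otherwise $a+z_m(0)b$, which is $F_W$ along a line with direction $\lambda^{(m-1)}$, would have two zeros closer than $s_{m-1}$.
Starting from $t=s$, the function $\phi$ is non-decreasing, and it would have to pass through $\phi(0)$ before reaching a pole.
It therefore stays in $[\phi(s),\phi(0))$ on $[s,s_{m-1})$, and in particular it keeps its sign.
For $t$ in this interval, every point of $E$ is at distance at most $t\le10$ from $t$.
Lemma~\ref{lem:strip} and \eqref{eq:window} give
\begin{equation*}
\frac{\phi'(t)}{|\phi(t)|}\ge\frac{9}{20K_mt^2}.
\end{equation*}
Integrating over $[s,s_{m-1})$ and using \eqref{eq:return}, we obtain
\begin{equation*}
sJ_{im}\ge\frac9{20K_m}\Big(\frac1s-\frac1{s_{m-1}}\Big).
\end{equation*}
Consequently,
\begin{equation*}
\frac1{s^2}-\frac1{s_{m-1}^2}\le\frac2s\Big(\frac1s-\frac1{s_{m-1}}\Big)\le\frac{40}9J_{im}K_m ,
\end{equation*}
which proves \eqref{eq:gap}.

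Finally, $J_{im}K_m=\max_{l<m}T_{mil}$, and $J_{il}\le J_{im}$ for $l<m$.
By \eqref{eq:gamma}, these numbers sum to at most $\gamma_2(J)$.
Summing \eqref{eq:gap} over $m$ gives
\begin{equation*}
\frac1{s_n^2}\le\frac1{100}+\frac{40}9\cdot\frac1{50}<\frac19 .
\end{equation*}
Since $\lambda^{(n)}=J_i$, condition (III) holds.
\end{proof}

The main theorem follows at once.

\begin{theorem}\label{thm:main}
Let $H$ be a pair interaction with $J_{ij}>0$ for all $i\ne j$.
If
\begin{equation*}
0\le\beta\le\frac1{50\,\gamma(J)},
\end{equation*}
then $f_{\beta,\theta}$ is SR for every $\theta\in(0,\infty)^d$.
In particular, all its Lee--Yang zeros are real and negative.
\end{theorem}

\begin{proof}
The case $\beta=0$ is independence.
For $\beta>0$, Lemma~\ref{lem:good} applied to $\beta J$ and $W=V$ shows that $Z_V^{\beta J}$ is stable.
The polynomial $t\mapsto Z_V^{\beta J}(t\theta)$ is then stable with positive coefficients, so its zeros are negative.
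\end{proof}

For couplings that decay with distance, the hypothesis reduces to summability.

\begin{corollary}\label{cor:metric}
Let $\rho$ be a metric on $V$, let $\alpha>0$ and $\mu\ge0$, and put
\begin{equation*}
J_{ij}=\frac{e^{-\mu\rho(i,j)}}{\rho(i,j)^{\alpha}}\quad(i\ne j),
\qquad M=\max_i\sum_{j\ne i}\rho(i,j)^{-\alpha}.
\end{equation*}
Then $f_{\beta,\theta}$ is SR for every $\theta$ and every $\beta\le(100\cdot2^\alpha M)^{-1}$.
In particular, for any norm on $\RR^D$ and any $\alpha>D$, the couplings $e^{-\mu\|x-y\|}\|x-y\|^{-\alpha}$ give SR distributions on every finite subset of $\ZZ^D$ as soon as
\begin{equation}\label{eq:beta0}
\beta\le\beta_0:=\Big(100\cdot2^\alpha\sum_{x\in\ZZ^D\setminus\{0\}}\|x\|^{-\alpha}\Big)^{-1}.
\end{equation}
\end{corollary}

\begin{proof}
By the triangle inequality,
\begin{equation*}
T_{ijk}\le\Big(\frac{\rho(i,j)+\rho(j,k)}{\rho(i,j)\rho(j,k)}\Big)^{\alpha}
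\le2^\alpha\max\{\rho(i,j)^{-\alpha},\rho(j,k)^{-\alpha}\}.
\end{equation*}
Hence $\gamma_1(J)\le2^{\alpha+1}M$.
If $J_{jk}\le J_{ji}$, then $\rho(j,k)\ge\rho(i,j)$, so $\gamma_2(J)\le2^\alpha M$.
Since $J_{ij}\le M$, we get $\gamma(J)\le2^{\alpha+1}M$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{example}
Consider a box in $\ZZ^D$ with at least three sites, and let $r$ denote the $\ell^1$ distance between two sites.
Suppose that neighbours have coupling $\varepsilon>0$.
Iterating \eqref{eq:triangle} along a shortest path shows that $Z_V^J$ can be stable only if every coupling at distance $r$ is at least $4\tanh^r(\varepsilon/4)$.
As $\varepsilon\to0$, this bound is asymptotic to $\varepsilon(\varepsilon/4)^{r-1}$.
In particular, the nearest-neighbour antiferromagnet is not SR for any $\varepsilon>0$.

Now take $\alpha=D+1$, $\varepsilon\le\beta_0$ and $e^{-\mu}=\varepsilon/\beta_0$ in Corollary~\ref{cor:metric}.
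The couplings
\begin{equation*}
\varepsilon\,(\varepsilon/\beta_0)^{r-1}r^{-D-1}
\end{equation*}
give SR distributions in every box.
The SR property is thus restored by a tail that has, at each distance, the smallest possible order in $\varepsilon$.
\end{example}

We can now answer the question of which weights lead from independence into the SR class.

\begin{theorem}\label{thm:class}
Let $H\colon\{0,1\}^d\to\RR$.
\begin{enumerate}
\item[(a)] The following statements are equivalent:
\begin{enumerate}
\item[(i)] $f_{\beta,\theta}$ is SR along a sequence of positive values $\beta\to0$;
\item[(ii)] $f_{\beta,\theta}$ is SR for all sufficiently small $\beta>0$;
\item[(iii)] $H$ is a pair interaction with $J\ge0$, and the pairs with $J_{ij}>0$ form a disjoint union of complete graphs.
\end{enumerate}
\item[(b)] The pmf $f_{\beta,\theta}$ is SR for all $\beta>0$ if and only if $H$ is a pair interaction with $J\ge0$ that is ultrametric, in the sense that
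\begin{equation}\label{eq:ultra}
J_{ik}\ge\min\{J_{ij},J_{jk}\}\qquad\text{for all distinct }i,j,k .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under (i), Proposition~\ref{prop:nec} shows that $H$ is a pair interaction with $J\ge0$, and that $J_{ij},J_{jk}>0$ implies $J_{ik}>0$ for distinct $i,j,k$.
This is (iii).
Under (iii), $Z_V^{\beta J}$ factors over the complete graphs.
Each factor is stable for small $\beta$ by Theorem~\ref{thm:main}, an isolated site contributing $1+z_j$.
This gives (ii), which implies (i).

(b) Suppose that $f_{\beta,\theta}$ is SR for all $\beta>0$.
By (a), $H$ is a pair interaction with $J\ge0$.
By \eqref{eq:triangle2}, $e^{-\beta J_{ik}/2}\le e^{-\beta J_{ij}/2}+e^{-\beta J_{jk}/2}$.
Letting $\beta\to\infty$ gives \eqref{eq:ultra}.

For the converse, we first check that adding a constant $c\ge0$ to all couplings preserves stability.
Let $Z_V^J=\sum_Sa_Sz^S$ be stable.
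Its coefficients are non-negative, so its homogenization $\sum_Sa_Sz^Sy^{d-|S|}$ is stable, by Theorem~4.5 of \cite{borcea2009negative}.
By a theorem of Laguerre, $(e^{-cm^2/2})_{m\ge0}$ is a multiplier sequence (see \cite{craven2004}), so $\sum_m\binom dme^{-cm^2/2}t^m$ has only negative zeros.
The symbol $\sum_m\binom dme^{-cm^2/2}y^mw^{d-m}$ of the operator $y^m\mapsto e^{-cm^2/2}y^m$ is therefore stable.
By Theorem~1.1 of \cite{borcea2009lee}, an operator with a stable symbol preserves stability, also in the presence of further variables on which it acts as the identity.
The difference between $(d-|S|)^2/2$ and $\binom{|S|}2$ is affine in $|S|$.
Applying the operator, setting $y=1$ and rescaling, we find that $\sum_Sa_Se^{-c\binom{|S|}2}z^S$ is stable, as required.

We now show, by induction on the number of sites, that $J\ge0$ and \eqref{eq:ultra} imply the stability of $Z_V^J$.
This suffices, since both conditions are invariant under scaling.
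The case of one site is trivial.
Otherwise, let $c=\min_{i\ne j}J_{ij}$.
By \eqref{eq:ultra}, the relation ``$i=j$ or $J_{ij}>c$'' is an equivalence relation, and it has at least two classes.
The couplings $J_{ij}-c$ vanish between classes, and within each class they are non-negative and satisfy \eqref{eq:ultra}.
Their polynomial is thus a product of stable polynomials.
Adding $c$ back completes the proof.
\end{proof}

We close this section with the consequences for a given Fr\'echet class.

\begin{corollary}\label{cor:frechet}
Let $H$ be a pair interaction with $J_{ij}>0$ for $i\ne j$, and let $\pp\in(0,1)^d$.
Let $\II_\beta$ follow the member of the tempered family that has parameter $\beta$ and lies in $\BBB_d(\pp)$.
\begin{enumerate}
\item[(a)] For $\beta\le1/(50\gamma(J))$, the vector $\II_\beta$ is NA and $\II_\beta\preceq_{sm}\II_0$.
The sum of any subset of its components is distributed as a sum of independent Bernoulli variables.
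\item[(b)] There is $\beta_1>0$, depending on $J$ and $\pp$, such that the $\II_\beta$ with $\beta\le\beta_1$ are SR and satisfy $\II_{\beta'}\preceq_{sm}\II_\beta$ for $0\le\beta\le\beta'\le\beta_1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The first two claims follow from Theorem~\ref{thm:main} and Section~\ref{sec:prelim}.
The pgf of a partial sum is obtained by specializing and identifying variables.
It therefore has only negative zeros, and it factors into Bernoulli pgfs.

(b) The derivative at $\beta=0$ of the logarithm of the pmf of $\II_\beta$ is $-H$ plus an affine function.
Since the total mass and the means are fixed, this derivative is orthogonal to all affine functions under the law of $\II_0$.
Hence it equals $-\sum_{j<k}J_{jk}(x_j-p_j)(x_k-p_k)$, and
\begin{equation*}
\frac{d}{d\beta}\E[\psi(\II_\beta)]\Big|_{\beta=0}
=-\sum_{j<k}J_{jk}\,p_j(1-p_j)\,p_k(1-p_k)\,\E[\Delta_j\Delta_k\psi(\II_0)] .
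\end{equation*}
This is strictly negative for every supermodular $\psi$ that is not affine.
Modulo affine functions, the supermodular functions of norm one form a compact set.
The derivative is therefore negative for all of them on a common interval $[0,\beta_1]$, and we may take $\beta_1\le1/(50\gamma(J))$.
\end{proof}

\section{Extension and further research}\label{sec:further}

\subsection{Infinite systems}

Since the threshold \eqref{eq:beta0} is independent of the volume, Corollary~\ref{cor:metric} passes to the whole lattice.
Let $\alpha>D$ and $\beta\le\beta_0$.
Fixing a configuration outside a finite set only multiplies each $\theta_j$ inside it by a positive constant.
All finite-volume Gibbs distributions are therefore SR, for arbitrary fields and boundary conditions.
Marginalization and limits preserve stability, so every weak limit of these distributions on $\{0,1\}^{\ZZ^D}$ has SR finite-dimensional marginals.

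\subsection{Two open questions}

The condition of Theorem~\ref{thm:main} is sufficient but not necessary, as the ultrametric interactions show, and we have not optimized the constant $1/50$.
The theorem gives no uniform range of $\beta$ for the non-summable couplings $\|x-y\|^{-\alpha}$ with $\alpha\le D$.
We do not know whether the Coulomb interaction on $\ZZ^3$ is SR above a temperature independent of the volume.

The range $\beta_1$ in Corollary~\ref{cor:frechet}(b) comes from compactness and may depend on the dimension and on the means.
It remains open whether, under a bound on $\gamma(J)$, the tempered family is a chain for the supermodular order on a range that depends on neither.

\end{document}
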